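# On Toeplitz Tail Dependence Matrices

Claude

*Autonomous unpublished manuscript*

### The Complexity of the Realization Problem at a Given Tolerance

**Abstract.** The tail dependence matrix (TDM) of $d$ consecutive observations of a stationary time series is Toeplitz, and the Toeplitz TDMs form a polytope. We determine how many linear inequalities are needed to describe this polytope up to an entrywise error $\varepsilon$. For $1/d\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant, the number is $\exp(\Lambda^{1+o(1)})$ with $\Lambda=\min\{d,\varepsilon^{-2}\log^2d\}$. Under the Exponential Time Hypothesis, and mild regularity of $\varepsilon$ as a function of $d$, every algorithm that tests membership to such a tolerance needs time $\exp(\Lambda^{1-o(1)})$. The exact problem, whose complexity was left open by Shyamalkumar and Tao, is NP-complete, and every linear programming formulation of it has $\exp(d^{1-o(1)})$ inequalities.

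## 1 Introduction

The dependence between two risks far out in their tails is commonly reported through one number. For random variables $X_1,X_2$ with continuous distribution functions $F_1,F_2$, the tail dependence coefficient is
$$\chi(X_1,X_2)=\lim_{u\downarrow0}\frac{\Pr(F_1(X_1)\le u,\ F_2(X_2)\le u)}{u},$$
when the limit exists. The coefficients of a random vector form its tail dependence matrix (TDM). We write $\mathcal T_d$ for the set of $d\times d$ TDMs, and deciding membership in it is the realization problem.

By results of Embrechts et al. [10] and Fiebig et al. [11], a matrix $(t_{ij})$ with unit diagonal is a TDM if and only if some finite measure $\mu$ on the subsets of $\{1,\dots,d\}$ satisfies
$$t_{ij}=\mu\{S: i,j\in S\}\quad\text{for all }i,j.\tag{1}$$
Thus $\mathcal T_d$ is a polytope, and membership is a linear programming (LP) problem with $2^d$ variables. Krause et al. [16] made this formulation practical in moderate dimensions, and Janßen et al. [14] proved that the problem is NP-complete.

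Our starting point is the paper of Shyamalkumar and Tao [20], who restrict the problem to the parametric classes used in modeling. They show that enough symmetry or sparsity shrinks the LP to polynomial size. The class arising from a general stationary time series has too little of either. Its constraint polytope is
$$\mathcal P_d=\{\boldsymbol\alpha\in\mathbb R^{d-1}:(\alpha_{|i-j|})_{i,j\le d}\in\mathcal T_d\},\qquad\alpha_0:=1 .$$
They ask whether membership in $\mathcal P_d$ can be decided in polynomial time. They also ask whether constraint polytopes that are hard to describe have provably good approximations.

We treat the two questions together, measuring distance in the maximum norm. Let $F(d,\varepsilon)$ be the least number of linear inequalities in $\boldsymbol\alpha$ whose solution set contains $\mathcal P_d$ and lies within distance $\varepsilon$ of it. In the *$\varepsilon$-realization problem* we are given a rational $\boldsymbol\alpha\in[0,1]^{d-1}$. We must accept if it is in $\mathcal P_d$, and reject if its distance from $\mathcal P_d$ exceeds $\varepsilon$. Put
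$$\Lambda=\Lambda(d,\varepsilon)=\min\{d,\ \varepsilon^{-2}\log^2d\},\qquad\Lambda(d,0)=d.$$
Our main result, Theorem 6.1, is that for absolute constants $C$ and $\varepsilon_0$, all large $d$, and $1/d\le\varepsilon\le\varepsilon_0$,
$$\frac{\Lambda}{\log^C\Lambda}\ \le\ \log F(d,\varepsilon)\ \le\ C\Lambda\log\Lambda .$$
So a small fixed tolerance takes $d^{(\log d)^{1+o(1)}}$ inequalities, while the tolerance $d^{-1/2}$ already takes $\exp(d^{1-o(1)})$.

Theorem 6.2 shows that the exact problem is NP-complete. It also gives the same lower bound for the running time of any algorithm, assuming the Exponential Time Hypothesis and a mild regularity condition on the tolerance. Theorem 6.3 shows, with no hypothesis, that every LP formulation of $\mathcal P_d$ has nearly exponential size.

In Section 2 we prove the upper bound. In Section 3 we show that a Toeplitz TDM can prescribe the pair distributions of a multivariate stationary binary field. In Section 4 we put satisfiability in a form whose local distributions can be computed without knowing a solution. In Section 5 we embed this form in $\mathcal P_d$, once for small and once for large tolerances. The difficulty is that a stationary field has no origin, so positions must be recovered from the field itself, and the formula must be read from entries known only to within $\varepsilon$. Section 6 contains the main theorems.

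**Notation:** Logarithms are to base 2, and $\mathbb F_2$ is the field with two elements. A point of a finite set that appears under $\Pr$ or $\mathbb E$ without further specification is uniform and independent of everything else. For a real function $\Phi$ on $\mathbb F_2^n$, we write $\|\hat\Phi\|_1$ for the sum of the absolute values of its coefficients in the basis $(-1)^{\xi\cdot x}$.

## 2 Reducing Complexity: Stationarity and Tolerance

We first show that a vector far from $\mathcal P_d$ violates a valid inequality involving few lags. The argument is by sampling, in the spirit of Alon and Roichman [2]. Let $h(\mathbf c)=\max_{\boldsymbol\beta\in\mathcal P_d}\mathbf c\cdot\boldsymbol\beta$, and let $\mathcal C_k$ be the set of averages of $k$ signed coordinate vectors of $\mathbb R^{d-1}$.

**Theorem 2.1.** *Let $d\ge2$ and $0<\varepsilon\le1$. For some $k=O(\varepsilon^{-2}\log(d/\varepsilon))$, every $\boldsymbol\alpha\in[0,1]^{d-1}$ at distance more than $\varepsilon$ from $\mathcal P_d$ satisfies $\mathbf c'\cdot\boldsymbol\alpha>h(\mathbf c')+\varepsilon/4$ for some $\mathbf c'\in\mathcal C_k$. Consequently, if $\varepsilon\ge1/d$,*
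$$\log F(d,\varepsilon)=O\big(\min\{\varepsilon^{-2}\log^2d,\ d\log d\}\big).$$

*Proof.* By separation there is a $\mathbf c$ with $\sum_j|c_j|=1$ and $\mathbf c\cdot\boldsymbol\alpha>h(\mathbf c)+\varepsilon$. Let $\mathbf c'$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(c_j)\mathbf e_j$ with probability $|c_j|$. For fixed $\boldsymbol\beta\in[-1,1]^{d-1}$, Hoeffding's inequality gives
$$\Pr\big(|(\mathbf c-\mathbf c')\cdot\boldsymbol\beta|>\varepsilon/4\big)\le2e^{-k\varepsilon^2/32}.$$
Apply this to $\boldsymbol\alpha$, and to $\boldsymbol\beta_\theta=(\cos j\theta)_{1\le j<d}$ for $\theta$ in a grid of mesh $\varepsilon/(8d)$ in $[0,\pi]$. For $k$ as stated, some $\mathbf c'$ avoids all these events. The function $\theta\mapsto(\mathbf c-\mathbf c')\cdot\boldsymbol\beta_\theta$ is $2d$-Lipschitz, so its absolute value is at most $\varepsilon/2$ everywhere.

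By (1), TDMs are positive semidefinite. The Carathéodory–Toeplitz theorem therefore writes each point of $\mathcal P_d$ as a mixture of the $\boldsymbol\beta_\theta$. Hence $h(\mathbf c')\le h(\mathbf c)+\varepsilon/2$, whereas $\mathbf c'\cdot\boldsymbol\alpha>h(\mathbf c)+3\varepsilon/4$.

For the last claim, use the inequalities $0\le\alpha_j\le1$ and $\mathbf c'\cdot\boldsymbol\alpha\le h(\mathbf c')$, and note that $|\mathcal C_k|\le\min\{(2d)^k,(2k+1)^d\}$. ∎

## 3 A Random Field Viewpoint of Toeplitz TDMs

Let $G$ be a finite abelian group and $\mathcal I$ a finite set. A *field* is a random map $f:G\to\mathbb F_2^{\mathcal I}$, and its coordinates are its *components*. We are given $R\ge2$ subsets $W_1,\dots,W_R$ of $\mathcal I$, called *windows*, which cover $\mathcal I$ and have at most 400 elements each. The *pair law* of $f$ is the family of distributions
$$q_{k,l,h}(a,b)=\Pr\big(f(x)|_{W_k}=a,\ f(x+h)|_{W_l}=b\big),\qquad k,l\le R,\ h\in G.$$
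Since $x$ is uniform, the pair law is unchanged when $f$ is translated, even by an amount depending on $f$.

A *target* is any family $\mathbf q$ of probability distributions, indexed in this way, such that $q_{k,l,h}(a,b)=q_{l,k,-h}(b,a)$ and $q_{k,l,0}$ is carried by pairs that agree on $W_k\cap W_l$. A field *$\delta$-matches* $\mathbf q$ if each distribution of its pair law is within total variation distance $\delta$ of the corresponding one in $\mathbf q$. In that case, any relation between two windows at a given lag that is certain under $\mathbf q$ fails with probability at most $\delta$.

We shall encode values by residues with distinct sums, a device used for circulant graphs by Codenotti et al. [7].

**Lemma 3.1.** *Let $\Sigma\subset\mathbb Z_M$ be such that a sum of three of its elements, repetitions allowed, determines the summands up to order. Then a nonzero element of $\Sigma-\Sigma$ has only one representation as a difference. Every set $A$ with $A-A\subset\Sigma-\Sigma$ lies in $\rho+\Sigma$ or in $\rho-\Sigma$ for some $\rho$. If $|A|\ge3$, the pair $(\rho,\pm)$, which we call the frame of $A$, is unique.*

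*Proof.* Sums of two elements also determine their summands, which gives the first claim.

For the second, assume $0\in A$, and let $b-a$ and $b'-a'$ be distinct nonzero elements of $A$, with $a,b,a',b'\in\Sigma$. Their difference is some $b''-a''$, so $\{b,a',a''\}=\{a,b',b''\}$ as multisets. If $b\ne b'$, then $b=b''$, so $a'\in\{a,b'\}$ and hence $a'=a$. Thus any two of the pairs $(a,b)$ share a coordinate. It follows that all share the first or all share the second, so $A\subset\Sigma-a$ or $A\subset b-\Sigma$.

Finally, take three points $\rho+s_1,\rho+s_2,\rho+s_3$ with $s_i\in\Sigma$. If they equal $\rho'+s_i'$, the first claim gives $s_1'=s_1$, so $\rho'=\rho$. If they equal $\rho'-s_i'$, it gives both $s_1'=s_2$ and $s_1'=s_3$, which is impossible. The case of two negative signs is symmetric. ∎

**Proposition 3.1.** *There is an odd prime $M=R^{O(1)}$, depending only on the windows, with the following property. Let $G$ be cyclic of order not divisible by $M$, and let $d\ge M|G|$. Then a linear map $\mathbf q\mapsto\boldsymbol\alpha(\mathbf q)$, computable in time $d^{O(1)}$, sends targets into $[0,1]^{d-1}$ and satisfies:*

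1. *If $\mathbf q$ is the pair law of a field, then $\boldsymbol\alpha(\mathbf q)\in\mathcal P_d$.*
2. *If $\mathbf q$ is a target and $\boldsymbol\alpha(\mathbf q)$ is within $\varepsilon\ge0$ of $\mathcal P_d$, then some field $R^{O(1)}\varepsilon$-matches $\mathbf q$.*

*Proof.* List every window twice, extend $\mathbf q$ accordingly, and let $R\ge4$ denote the new count. It then suffices to match $q_{k,l,h}$ for $k\ne l$.

A *symbol* is a pair $(k,a)$ with $a\in\mathbb F_2^{W_k}$. Two symbols are *compatible* if they agree on the intersection of their windows. If there are $n$ symbols, a greedy choice assigns them integers $\sigma(k,a)\in[0,O(n^5)]$ with distinct sums of three. Let $M$ be a prime between three and six times the largest of these, and let $\Sigma\subset\mathbb Z_M$ be their set. Define
$$t(c,h)=\frac1R\sum_{\sigma(l,b)-\sigma(k,a)=c}q_{k,l,h}(a,b),\qquad(c,h)\in\mathbb Z_M\times G.$$
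For a target, $t$ is even, takes values in $[0,1]$, and satisfies $t(0,0)=1$ and $\sum_ct(c,h)=R$. Identify $\mathbb Z_M\times G$ with $\mathbb Z_{M|G|}$ and put $\alpha_j=t(j\bmod M|G|)$.

*Part 1.* Translate the set $\{(\sigma(k,f(x)|_{W_k}),x):k\le R,\ x\in G\}$ by a uniform group element. The resulting law, multiplied by $M/R$, satisfies (1) for the circulant matrix with entries $t$. Repeating coordinates periodically gives a TDM of size $d$.

*Part 2.* We may assume that $M^5\varepsilon$ is below a small constant, as otherwise there is nothing to prove. Restrict a nearby TDM to its first $M|G|$ coordinates and average its measure over translations. This gives an invariant measure $\mu$ on subsets $S$ of $\mathbb Z_M\times G$, whose coefficients $t'$ are within $\varepsilon$ of $t$.

Let $S_x\subset\mathbb Z_M$ be the fibre of $S$ over $x$. Call it *clean* if $t(c,0)>0$ for all $c\in S_x-S_x$. By Lemma 3.1, a clean fibre consists, in some frame, of pairwise compatible symbols, so it has at most $R$ points. Call it *good* if it is clean and has exactly $R$ points. A good fibre has a unique frame and spells a vector in $\mathbb F_2^{\mathcal I}$.

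We have
$$\mu(S_0\text{ is not clean})\le M^2\varepsilon,\qquad\int|S_0|(R-|S_0|)\,d\mu=MR-M\sum_ct'(c,0)=O(M^2\varepsilon).$$
The integrand is always at least $-M^2$. It is nonnegative for clean fibres, and at least 1 for clean fibres that are neither empty nor good. Hence $S_0$ is empty or good outside a set of measure $O(M^4\varepsilon)$. Further, for every $h$,
$$\int(|S_0|-|S_h|)^2\,d\mu=O(M^2\varepsilon),\qquad\mu(S_h-S_0\not\subset\Sigma-\Sigma)\le M^2\varepsilon .$$
Apply Lemma 3.1 to unions of two fibres. For all $x$ and $h$, outside a set of measure $O(M^4\varepsilon)$, the fibres $S_0,S_x,S_{x+h}$ are either all empty or all good with a common frame.

Let $\Omega=\{S_0\text{ is good}\}$. Since $\int|S_0|\,d\mu=M$, we have $\mu(\Omega)=M/R+O(M^5\varepsilon)$. Draw $S$ from $\mu$ conditioned on $\Omega$, and let $(\rho,\pm)$ be the frame of $S_0$. Define $f(x)$ as the vector spelled by $S_{\pm x}$, or as $0$ if that fibre is not good. Let $\tilde{\mathbf q}$ be the pair law of $f$.

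Fix $k\ne l$ and $c=\sigma(l,b)-\sigma(k,a)$. Count the $e$ with $e\in S_x$ and $e+c\in S_{x+h}$. When the three fibres are good with a common frame, this count is the indicator of
$$f(x')|_{W_k}=a,\qquad f(x'+h)|_{W_l}=b,$$
where $x'=x$ for the sign $+$ and $x'=-x-h$ for the sign $-$. Integrating and averaging over $x$ gives
$$Mt'(c,h)=\mu(\Omega)\,\tilde q_{k,l,h}(a,b)+O(M^5\varepsilon).$$
As $t(c,h)=q_{k,l,h}(a,b)/R$, the two probabilities differ by $O(M^5\varepsilon)$. ∎

**Corollary 3.1.** *Let $H=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_s}$ with all $n_i\le n$, and fix $0<\varepsilon\le1$. The conclusions of Proposition 3.1 hold for targets on $H$ and this $\varepsilon$, provided $\log d\ge Cs\log(snR/\varepsilon)$ for a suitable absolute constant $C$.*

*Proof.* Let $G=\prod_i\mathbb Z_{p_i}$, where $p_1,\dots,p_s$ are the first primes above $\max\{M,sn/\varepsilon\}$. This group is cyclic, and $M|G|\le d$. Taking least nonnegative representatives in each coordinate defines a reduction map $\pi:G\to H$ and an inclusion $\iota:H\to G$. Apply Proposition 3.1 to the target
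$$q'_{k,l,g}=\mathbb E_{x\in G}\ q_{k,l,\pi(x+g)-\pi(x)}.$$

If $f$ has pair law $\mathbf q$, translate it uniformly at random. Then $f\circ\pi$ has pair law $\mathbf q'$.

Conversely, suppose $f'$ $\delta$-matches $\mathbf q'$, and put $f(y)=f'(x_0+\iota y)$ with $x_0$ uniform. For $g=\iota y'-\iota y$ we have $\pi(x+g)-\pi(x)=y'-y$ unless some coordinate wraps around. This has probability at most $\sum_in_i/p_i\le\varepsilon$. So $f$ $(\delta+\varepsilon)$-matches $\mathbf q$. ∎

## 4 A Related Satisfiability Problem

An instance of the realization problem specifies the coefficients at all lags. A reduction must therefore write down the whole pair law of a solution that it cannot find. Secret sharing makes this possible. The masking below follows the zero-knowledge proofs of Dwork et al. [9], and Broadbent and Grilo [6] used the same principle for a quantum marginal problem.

Fix $\gamma\in(0,1)$ and an integer $D$. In this section and the next, implied constants may depend on them. A *formula* $\varphi$ is a conjunction of $m\ge4$ clauses, each with three slots for literals, in which every variable occupies at most $D$ slots. For $u\in\mathbb F_2^{3m}$, let $\varphi^u$ be the formula obtained by negating the literals in the slots marked by $u$.

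Let $B=B_1\times\dots\times B_n$ be a box with $3m\le|B|\le12m$. A *table* is a map $B\to\mathbb F_2$. Place the slots at distinct cells of $B$, and extend vectors such as $u$ by zero. Let $\pi_1$ and $\pi_2$ be permutations of $B$ that fix the unused cells. The other cycles of $\pi_1$ are the sets of slots of one variable, and those of $\pi_2$ are the sets of slots of one clause. Let $\nu$ be the indicator of the slots holding positive literals. Then $\varphi^{u+v}$ is satisfiable if and only if some table $\psi$ satisfies
$$\psi=\psi\circ\pi_1,\qquad\ell\cdot(\ell\circ\pi_2)\cdot(\ell\circ\pi_2^2)=0,\qquad\text{where }\ell=\psi+\nu+u+v.\tag{2}$$

Take four *input* tables with $w_1+w_2+w_3+w_4=\nu+u+v$. We replace (2) by the following equations between tables, in which $1\le j\le4$, $1\le a\le7$, $1\le b\le3$ and $\tau\in\{1,\dots,7\}^3$:

- (E1) $w_j=\sum_aw_{j,a}$;
- (E2) $\ell_{a,1}=\psi_a+\sum_jw_{j,a}$;
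- (E3) $\psi_a=\psi_a\circ\pi_1$, $\ \ell_{a,2}=\ell_{a,1}\circ\pi_2$, $\ \ell_{a,3}=\ell_{a,2}\circ\pi_2$;
- (E4) $\sum_b\omega_{\tau,b}=\ell_{\tau_1,1}\,\ell_{\tau_2,2}\,\ell_{\tau_3,3}$;
- (E5) $\sum_\tau\omega_{\tau,b}=0$.

Every permutation of $B$ is a product of $2n-1$ permutations, each of which moves cells along one axis only, and the factors can be found in polynomial time. This is the rearrangement theorem for switching networks, a consequence of König's edge colouring theorem; see Beneš [4]. Using intermediate tables, we split each equation in (E3) into $2n-1$ *copy equations* $t'=t\circ\pi$, with $\pi$ acting along a single axis $k$. The known function $s(z)=\pi(z)_k$ is the *routing table* of that equation. The remaining equations are *pointwise*. There are $O(n)$ tables and equations in all.

Given the inputs, a $\pi_1$-invariant table $\psi$ and an index $b$, let $\mathrm{Gen}(\psi,b)$ be the following random choice of tables. Independently,

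- choose the $w_{j,a}$ uniformly subject to (E1);
- choose $\pi_1$-invariant tables $\psi_a$ uniformly subject to $\sum_a\psi_a=\psi$;
- for each $b'\ne b$, choose the $\omega_{\tau,b'}$ uniformly subject to (E5).

Then define all other tables by (E2)–(E4). Each entry of each table depends on $O(1)$ fair coins.

**Lemma 4.1.**

1. *$\mathrm{Gen}(\psi,b)$ satisfies every equation except possibly* (E5) *with index $b$. If $\psi$ satisfies (2), that equation holds too, and the law of the tables does not depend on $b$.*
2. *Take two equations other than* (E5) *with index $b$. Under $\mathrm{Gen}(\psi,b)$, the joint law of their tables does not depend on $\psi$. It depends on $w_j$ only if one of the two is* (E1) *with index $j$.*
3. *Suppose some tables satisfy each equation, and also $\sum_jw_j=\nu+u+v$, on all but a fraction $\eta$ of the cells. Then some assignment violates only $O(n\eta m)$ clauses of $\varphi^{u+v}$.*

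*Proof.* Summing (E4) over $\tau$ shows that $\sum_{\tau,b}\omega_{\tau,b}$ equals the product in (2). If the product vanishes, then at each cell $(\omega_{\tau,b})$ is uniform among the matrices with row sums (E4) and zero column sums. This proves part 1.

For part 2, note that two equations use at most six indices $a$ through (E2)–(E4). Let $a_0$ be an unused index. The tables of an equation of type (E2)–(E5) among the two are functions of the $\psi_a$ and $w_{j,a}$ with $a\ne a_0$, and of the $\omega_{\tau,b'}$ with $b'\ne b$. The joint law of these involves neither $\psi$ nor the inputs. The tables of an equation (E1) are determined by these together with its own input.

For part 3, put $\psi=\sum_a\psi_a$. Summing the equations shows that both identities in (2) hold outside $O(n\eta m)$ cells. Give each variable the value of $\psi$ in its first slot. Each exceptional cell spoils at most $D+1$ clauses. ∎

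We will use the lemma through the following **recipe**. Suppose a rule turns tables into a field. Suppose also that the components in each window depend only on the tables of one equation, on known data and on independent coins. For each unordered pair of windows, fix a $b$ such that neither of their equations is (E5) with index $b$. Take the distributions for that pair from the field built on $\mathrm{Gen}(0,b)$.

This defines a target $\mathbf q(u,v)$. By parts 1 and 2, it is the pair law of a field whenever $\varphi^{u+v}$ is satisfiable.

## 5 Embedding Formulas in the Constraint Polytope

We say that $(d,\varepsilon)$ *accommodates* $m$ if for every formula $\varphi$ with $m$ clauses there are rational vectors $\boldsymbol\alpha(u,v)\in[0,1]^{d-1}$, $u,v\in\mathbb F_2^{3m}$, each computable in time $d^{O(1)}$, such that:

- (A1) $\boldsymbol\alpha(u,v)$ is the sum of a function of $u$ and a function of $v$;
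- (A2) if $\varphi^{u+v}$ is satisfiable, then $\boldsymbol\alpha(u,v)\in\mathcal P_d$;
- (A3) if $\boldsymbol\alpha(u,v)$ is within $\varepsilon$ of $\mathcal P_d$, then some assignment violates at most $\gamma m$ clauses of $\varphi^{u+v}$.

In the first construction the field carries a binary counter, and the formula is read off by correlation with a reference of flat spectrum.

**Proposition 5.1.** *For every sufficiently large constant $a$, the pair $(d,\varepsilon)$ accommodates $m$ whenever $d\ge m\log^am$ and $\varepsilon\le m^{-1/2}\log^{-a}m$.*

*Proof.* Choose $N=2^r\in[3m,6m]$. Identify $B=\{0,1\}^r$ with $G=\mathbb Z_N$ through the binary digits $z_0,\dots,z_{r-1}$. Define $\beta_0=0$ and $\beta_k=\beta_{k-1}+z_{k-1}z_k$ in $\mathbb F_2$, and put
$$P_0=(-1)^{\beta_{r-1}},\qquad P_1=(-1)^{\beta_{r-1}+z_{r-1}}.$$
These are the coefficient sequences of the Rudin–Shapiro polynomials, whose squared moduli add up to $2N$ on the unit circle [19]. By Parseval's identity, every $g:G\to\mathbb R$ satisfies
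$$\sum_{i=0,1}\ \sum_{h\in G}\big(\mathbb E_z\,g(z)P_i(z+h)\big)^2=2\,\mathbb E_z\,g(z)^2.\tag{3}$$

*The target.* With independent fair bits $\theta,\theta'$, take the inputs
$$w_1=\nu+u+\theta,\qquad w_2=\theta,\qquad w_3=v+\theta',\qquad w_4=\theta'.$$
The components of the field are the tables of Section 4 and the *public* components, namely the $z_k$, the $\beta_k$ and the routing tables. A window consists of the tables of one equation and any four public components, so $R=r^{O(1)}$. Apply the recipe and then Proposition 3.1. This gives (A2) and the bound on the dimension. Each distribution involves $O(1)$ coins for a given $z$, so the time bound holds too.

By Lemma 4.1, a distribution in the target could involve both $u$ and $v$ only if one window belongs to (E1) with $j\le2$ and the other to (E1) with $j\ge3$. But then the two input values read are independent fair bits, and it involves neither. This proves (A1).

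*Proof of (A3).* Take a field that $\delta$-matches the target, with $\delta=r^{O(1)}\varepsilon$, and mark its components by tildes. Let $\kappa(x)=\sum_k2^k\tilde z_k(x)$.

For a fixed lag $h$, digit $k$ of $z+h$ is determined by $z_k$, $z_{k-1}$ and digit $k-1$ of $z+h$, since these determine the carry. Each of these $r$ relations fails with probability at most $\delta$. So $\kappa(x+h)=\kappa(x)+h$ except with probability $r\delta$.

Choose $x_0$ uniformly and replace the field by $z\mapsto\tilde f(z+x_0-\kappa(x_0))$. Now $\kappa(z)=z$ except with probability $r\delta$. By the recursion for $\beta_k$, the field also shows the correct values of $P_0$ and $P_1$ except with probability $O(r\delta)$.

For a routing table $s$, let $g(z)=\mathbb E(-1)^{\tilde s(z)}-(-1)^{s(z)}$, where the expectation is over the field. Matching at lag $h$ gives $\mathbb E_z\,g(z)P_i(z+h)=O(r\delta)$. By (3),
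$$\Pr(\tilde s(z)\ne s(z))=\tfrac12\mathbb E_z|g(z)|=O(r\delta\sqrt N).$$

Next, $\tilde w_2(z+h)=\tilde w_2(z)$ except with probability $\delta$. Under the target, $(-1)^{w_1(z)+w_2(z+h)}P_i(z+h)$ has mean $\mathbb E_z(-1)^{\nu(z)+u(z)}P_i(z+h)$. So the same argument shows that $\tilde w_1+\tilde w_2=\nu+u$, and likewise $\tilde w_3+\tilde w_4=v$, except with probability $O(r\delta\sqrt N)$.

A pointwise equation fails with probability at most $\delta$. A copy equation along axis $k$ consists of three relations, one for each lag $h\in\{0,\pm2^k\}$: if $(s(z)-z_k)2^k=h$, then $t'(z)=t(z+h)$. Since $\tilde s$ and $\tilde z_k$ are usually correct, it fails with probability $O(r\delta\sqrt N)$.

Some realization therefore meets the hypothesis of part 3 of Lemma 4.1 with $\eta=r^{O(1)}\varepsilon\sqrt m$. For large $a$ this gives (A3). ∎

To gain the factor $\log^2d$ we store long strings as frequencies of the field. The pair law then gives access only to parities of these strings. The next lemma shows that parities suffice to verify a computation. It combines polynomial encoding with the tensor product test of Arora et al. [3].

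**Lemma 5.1.** *For a Boolean circuit with at most $s\ge2$ AND, XOR and NOT gates and input $w$, there are a polynomial time computable certificate $\zeta(w)$ of length $O(s\log^2s)$ and a function $\Phi(w,\zeta)\ge0$ with $\|\hat\Phi\|_1\le4$ such that:*

1. *$\Phi(w,\zeta(w))=0$ if $w$ is accepted;*
2. *$\Phi(w,\zeta)\ge1/8$ for every $\zeta$ if $w$ is rejected.*

*Proof.* We may assume that there are exactly $s$ AND gates. Let $\mathbb K\cong\mathbb F_2^e$ be a field with $4s\le2^e<8s$, and fix distinct $t_1,\dots,t_s\in\mathbb K$.

A certificate first lists claimed outputs $c_k$ of the AND gates. The two inputs $a_k,b_k$ of each such gate, and the output of the circuit, are then affine in $(w,c)$. Let $X,Y$ be the polynomials of degree less than $s$ with $X(t_k)=a_k$ and $Y(t_k)=b_k$. The certificate also lists, for each $t\in\mathbb K$, a binary $e\times e$ matrix $Z_t$, intended to be $X(t)Y(t)^{\mathsf T}$.

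Let $\lambda$ be the linear map that sends $xy^{\mathsf T}$ to the field product $xy$. Let $V$ be the set of $(w,\zeta)$ for which the claimed output is 1 and $t\mapsto\lambda(Z_t)$ is a polynomial of degree at most $2s-2$ with value $c_k$ at each $t_k$. These conditions are affine. Put
$$\Phi=1-I_V+\Pr_{t,x,y}\big(x^{\mathsf T}Z_ty\ne(x\cdot X(t))(y\cdot Y(t))\big).$$

The indicator of an affine set has Fourier norm at most 1. For affine forms $A,A',A''$, the indicator of $A\ne A'A''$ has norm at most $3/2$. So $\|\hat\Phi\|_1\le4$, and part 1 is clear.

If $w$ is rejected and $(w,\zeta)\in V$, then $c_k\ne a_kb_k$ for some $k$. The polynomials $\lambda(Z_t)$ and $X(t)Y(t)$ then differ for at least half of the $t$. For each such $t$ we have $Z_t\ne X(t)Y(t)^{\mathsf T}$, which random $x,y$ detect with probability at least $1/4$. ∎

The division into rows and columns in the next proof follows the free games of Aaronson et al. [1]. Letting the players report their own questions recalls the introspection of Natarajan and Wright [17].

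**Proposition 5.2.** *For every sufficiently large constant $a$, the pair $(d,\varepsilon)$ accommodates $m$ whenever some integer $r\ge0$ satisfies*
$$2^r\le m,\qquad\log d\ge(m/2^r)^{1/2}\log^am,\qquad\varepsilon\le2^{-r/2}(r+2)^{-a}.$$

*Proof.* We may assume equality in the bound on $\varepsilon$. By Bertrand's postulate there is a prime $p$ with $3m\le2^rp^2\le12m$. Take the group $B=\mathbb F_2^r\times\mathbb Z_p\times\mathbb Z_p$, with points $z=(y,i,j)$ and $n=r+2$ axes. When $r\ge1$, regard $\mathbb F_2^r$ as a field; when $r=0$, both $y$ and $y^3$ are empty strings.

The inputs are $w_1=\nu+u$, $w_3=v$ and $w_2=w_4=0$. In this proof routing tables, whose entries have $O(\log p)$ bits, also count as tables. Inputs and routing tables are called *prescribed*. Colour $\mathbb Z_2$ and $\mathbb Z_p$ with elements of $\mathbb F_2^2$ so that consecutive residues get different colours, by alternating two colours and using a third once if needed.

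*Speakers and tests.* A *speaker* $\sigma$ has a subgroup $K_\sigma\subset B$ and a binary message $\mathsf m_\sigma(z)$ that is constant on cosets of $K_\sigma$. We use the following speakers, for all tables $t$ and axes $k$.

| Speaker | Message at $z$ | Subgroup |
|---|---|---|
| coordinate $k$ | the colour of $z_k$, then the indicator vector of $z_k$ | $\{z_k=0\}$ |
| sum | $i+j$ | $\{i+j=0\}$ |
| address | $(y,y^3)$ | $\{0\}$ |
| cell of $t$ | $t(z)$ | $\{0\}$ |
| $k$-line of $t$ | the values of $t$ on the line through $z$ along axis $k$ | axis $k$ |

These messages pass the following tests, provided the equations concerned hold. A test sees only messages, so $z_k$ here means the value claimed by the coordinate speaker.

- (T1) Each coordinate message is well formed. The sum message is the sum of the last two coordinates.
- (T2) The address has the form $(y,y^3)$. For each $k\le r$, its $k$th bit is $z_k$.
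- (T3) For each $t$ and $k$, entry $z_k$ of the $k$-line of $t$ equals the cell of $t$.
- (T4) Each pointwise equation holds for the cell messages.
- (T5) For each copy equation $t'=t\circ\pi$ along axis $k$, the cell of $t'$ equals the entry of the $k$-line of $t$ named by the cell of the routing table.

Each instance in this list is a separate test. It involves at most 343 speakers and has a circuit of size $p\log^{O(1)}m$. For each test, add a *certifier*: a speaker with trivial subgroup whose message is the certificate of Lemma 5.1. There are $n^{O(1)}$ speakers, and we pad their messages to a common length $L=p\log^{O(1)}m$.

*The target.* Let $H=B\times\prod_\sigma\mathbb F_2^L$. The field on $H$ has components
$$f_\sigma(z,x)=\mathsf m_\sigma(z)\cdot x_\sigma+\theta_\sigma(z+K_\sigma),$$
where the $\theta$'s are independent fair bits, one for each speaker and coset. For each $k$, two more components *display* the colour of $z_k$. The windows are:

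- the speakers of a test, with its certifier;
- for each prescribed table, its $(r+2)$-line, with coordinate $r+1$ and the address;
- each coordinate speaker, with its two display components.

Apply the recipe and then Corollary 3.1. The group $H$ has $p\log^{O(1)}m$ cyclic factors, so the assumed dimension suffices for large $a$, and (A2) holds.

Consider two windows $W,W'$ at a lag $(h,\xi)$, and condition on $z$ and the tables. The speakers' bits are then uniform subject only to
$$f_\sigma(z+h,x+\xi)=f_\sigma(z,x)+\mathsf m_\sigma(z)\cdot\xi_\sigma\qquad\text{for }\sigma\in W\cap W'\text{ with }h\in K_\sigma .$$
So the distribution is determined by the joint law of $z$ and the messages of $W$ at $z$. By Lemma 4.1 this involves at most one input, which proves (A1). These messages depend on $O(p)$ coins, so the target is computable in time $d^{O(1)}$.

For (A3), take a field $\tilde f$ that $\delta$-matches the target, with $\delta=n^{O(1)}\varepsilon$.

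*Step 1: extracting messages.* Under the target, $f_\sigma$ is invariant under the subgroup $\{(h,\xi):h\in K_\sigma,\ \xi_\sigma=0\}$. Replace $\tilde f_\sigma$ by its majority value on each coset. If the minority on a coset has frequency $\vartheta$, two random points disagree with probability $2\vartheta(1-\vartheta)\ge\vartheta$. So the replacement changes $\tilde f_\sigma$ with probability at most $\delta$. In the same way, make the display components functions of $z$ alone. The new field $O(\delta)$-matches the target.

For each $\sigma$ and each coset $z+K_\sigma$, the squared Fourier coefficients of $x_\sigma\mapsto(-1)^{\tilde f_\sigma(z,x)}$ form a probability distribution on $\mathbb F_2^L$. Draw $\tilde{\mathsf m}_\sigma(z)$ from it, independently for different speakers and cosets. Since the $x_\sigma$ are independent, for the speakers $W$ of any window we have
$$\mathbb E(-1)^{\sum_{\sigma\in W}\xi_\sigma\cdot\tilde{\mathsf m}_\sigma(z)}=\mathbb E(-1)^{\sum_{\sigma\in W}(\tilde f_\sigma(z,x)+\tilde f_\sigma(z,x+\xi))}=\mathbb E(-1)^{\sum_{\sigma\in W}\xi_\sigma\cdot\mathsf m_\sigma(z)}+O(\delta).\tag{4}$$
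By Lemma 5.1, the extracted messages fail each test with probability $O(\delta)$.

Let $\sigma$ be coordinate speaker $k$. Let $\xi$ select one of its colour bits, and let $\tilde c(z)$ be the corresponding display component. Then
$$\mathbb E(-1)^{\tilde c(z)+\xi_\sigma\cdot\tilde{\mathsf m}_\sigma(z)}=\mathbb E(-1)^{\tilde c(z)+\tilde f_\sigma(z,x)+\tilde f_\sigma(z,x+\xi)}=1-O(\delta).$$
Under the target, the colours displayed at $z$ and $z+\mathbf e_k$ always differ. Hence the colours in $\tilde{\mathsf m}_\sigma(z)$ and $\tilde{\mathsf m}_\sigma(z+\mathbf e_k)$ differ except with probability $O(\delta)$. We call this the colour condition.

*Step 2: recovering positions.* For a realization of all the messages, let $\eta$ be the sum, over tests and colour conditions, of the fractions of $z$ at which they fail. Then $\mathbb E\eta\le n^{O(1)}\varepsilon$. Suppose that $\eta<1/6$, and let $\kappa_k(z_k)$ be the claimed value of coordinate $k$, reading ill formed messages as 0.

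For $k\le r$, both messages of the coordinate speaker are well formed and their colours differ. So $\kappa_k$ is a bijection.

For the last two axes we argue as in the linearity test of Blum et al. [5]. The sum speaker says the same thing at $(i+h,j)$ and at $(i,j+h)$. So for every $h\in\mathbb Z_p$,
$$\Pr_{i,j}\big(\kappa_{r+1}(i+h)-\kappa_{r+1}(i)=\kappa_{r+2}(j+h)-\kappa_{r+2}(j)\big)\ge1-2\eta .$$
The two sides are independent, so each takes a single value with probability at least $1-2\eta$. As $6\eta<1$, it is the same value $\phi(h)$ for both, and a union bound gives $\phi(h+h')=\phi(h)+\phi(h')$. Thus $\phi(h)=\lambda h$ for some $\lambda\in\mathbb Z_p$.

If $\lambda=0$, consecutive colours agree with probability at least $1-4\eta$, contrary to the colour condition. So $\lambda\ne0$. By averaging, each of $\kappa_{r+1}$ and $\kappa_{r+2}$ agrees with an affine bijection outside a fraction $2\eta$ of $\mathbb Z_p$.

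Relabel $B$ by the product of these $n$ bijections, and do nothing if $\eta\ge1/6$. This preserves the lines along each axis, and also the joint law of the messages at a uniform point. After relabeling, by (T1) and (T2), the coordinate and address messages at $z$ are the true ones except with overall probability $n^{O(1)}\varepsilon$.

*Step 3: reading the prescribed tables.* Let $\mathsf m(y,i)$ be the true $(r+2)$-line of a prescribed table, and $\tilde{\mathsf m}(y,i)$ the extracted one. For $\xi\in\mathbb F_2^L$ put
$$g_\xi(y,i)=\mathbb E(-1)^{\xi\cdot\tilde{\mathsf m}(y,i)}-(-1)^{\xi\cdot\mathsf m(y,i)},$$
where the expectation is over realizations. Every $\pm1$ function of $i$ is a parity of the indicator vector of $i$. So (4) and Step 2 give, for every character $\chi$ of $\mathbb F_2^{2r}$,
$$\mathbb E_i\big|\mathbb E_y\,g_\xi(y,i)\chi(y,y^3)\big|\le n^{O(1)}\varepsilon.\tag{5}$$

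Four vectors $(y,y^3)$ sum to zero only if they are equal in pairs. Indeed, if $y_1+\dots+y_4=0$, then $\sum_ky_k^3=(y_1+y_2)(y_1+y_3)(y_2+y_3)$. Hence for real $c_y$ and uniform $\chi$, the variable $X=\sum_yc_y\chi(y,y^3)$ has $\mathbb EX^2=\sum_yc_y^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}\ge(3\cdot2^r)^{-1/2}\sum_y|c_y|.$$

Averaging (5) over $\chi$ now gives $\mathbb E_{y,i}|g_\xi(y,i)|\le2^{r/2}n^{O(1)}\varepsilon$. For fixed $(y,i)$,
$$\Pr\big(\tilde{\mathsf m}(y,i)\ne\mathsf m(y,i)\big)=-\mathbb E_\xi\,g_\xi(y,i)(-1)^{\xi\cdot\mathsf m(y,i)}.$$
So the line, and by (T3) the cell, of each prescribed table is correct except with probability $2^{r/2}n^{O(1)}\varepsilon$.

*Step 4: conclusion.* Use the cell messages as tables $\tilde t$. The pointwise equations follow from (T4). For a copy equation, (T5) and Step 3 show that $\tilde t'(z)$ is entry $\pi(z)_k$ of the extracted $k$-line of $t$ through $z$. The point $\pi(z)$ is uniform and lies on the same line, so by (T3) this entry is $\tilde t(\pi(z))$. Each of these statements fails with probability at most $2^{r/2}n^{O(1)}\varepsilon=n^{O(1)-a}$. For large $a$, part 3 of Lemma 4.1, applied to a suitable realization, gives (A3). ∎

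Together the two constructions cover all tolerances below a constant.

**Theorem 5.1.** *There are $\varepsilon_0>0$ and $C$, depending only on $\gamma$ and $D$, such that $(d,\varepsilon)$ accommodates $m$ whenever $d\ge2$, $0\le\varepsilon\le\varepsilon_0$ and $4\le m\le\Lambda/\log^C\Lambda$.*

*Proof.* Let $a\ge1$ serve in both propositions. Put $\varepsilon_0=2^{-a}$, $C=6a+2$ and $l=\log\Lambda$, so that $2\le\log m\le l$.

If $\log d\le2l^a$, then $m\le dl^{-C}$ and $m\varepsilon^2\le4l^{2a-C}$. So Proposition 5.1 applies.

Otherwise, let $r\ge0$ be the largest integer with $2^r\le m$ and $\varepsilon\le2^{-r/2}(r+2)^{-a}$. If $2^{r+1}>m$, then $(m/2^r)^{1/2}\log^am\le2l^a<\log d$. If not, then $\varepsilon^{-2}<2^{r+1}(r+3)^{2a}\le2^{r+1}l^{4a}$, and so
$$(m/2^r)\log^{2a}m\le2l^{6a-C}\log^2d\le\log^2d.$$
In both cases Proposition 5.2 applies. ∎

## 6 On Describing $\mathcal P_d$ and Testing Membership in It

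We begin with the number of inequalities. The lower bound uses exterior points whose midpoints lie in the polytope, as with the hiding sets of Kaibel and Weltge [15].

**Theorem 6.1.** *There are absolute constants $\varepsilon_0>0$, $C$ and $d_0$ such that, for $d\ge d_0$ and $1/d\le\varepsilon\le\varepsilon_0$,*
$$\frac{\Lambda}{\log^C\Lambda}\le\log F(d,\varepsilon)\le C\Lambda\log\Lambda .$$

*Proof.* The upper bound follows from Theorem 2.1.

For the lower bound, take a multigraph on $n$ vertices, of degree at most a constant $D_0$, in which at least $\min\{|A|,n-|A|\}$ edges leave every vertex set $A$. An expander with repeated edges will do. Give each edge an integer flow in $[-3,3]$, coded by three bits so that every code has a value.

Give each vertex $i$ a variable $b_i$ and the clause $\bar b_i\vee\bar b_i\vee\bar b_i$. Also require that the net inflow at $i$ be at least 1 if $b_i=0$. This requirement can be written with $O(1)$ clauses and auxiliary variables of its own. We obtain a formula $\varphi$ with $m=\Theta(n)$ clauses and bounded occurrences.

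The net inflows sum to zero and are at least $-3D_0$. So at least $n/(3D_0+1)$ of them are nonpositive, and each such vertex violates one of its own clauses. Hence, for a constant $\gamma$, every assignment violates more than $\gamma m$ clauses of $\varphi$.

Now negate all three literals in the clauses $\bar b_i\vee\bar b_i\vee\bar b_i$ at a set $U$ of at least $n/4$ vertices. Any set $A$ disjoint from $U$ has cut capacity at least $3\min\{|A|,n/4\}\ge|A|$. By the max-flow min-cut theorem, an integer flow from $U$ delivers one unit to every other vertex. So the new formula is satisfiable.

A greedy choice gives $2^{\Omega(n)}$ vertex sets whose pairwise symmetric differences have size at least $n/4$. Let $\mathcal U\subset\mathbb F_2^{3m}$ be the corresponding negation patterns. Then $\varphi^{u+v}$ is satisfiable for distinct $u,v\in\mathcal U$, while $\varphi^{u+u}=\varphi$.

Take $n$ as large as Theorem 5.1 allows. By (A3), each $\boldsymbol\alpha(u,u)$ is farther than $\varepsilon$ from $\mathcal P_d$, so it violates some inequality of any admissible system. By (A1) and (A2), for distinct $u,v\in\mathcal U$,
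$$\tfrac12\big(\boldsymbol\alpha(u,u)+\boldsymbol\alpha(v,v)\big)=\tfrac12\big(\boldsymbol\alpha(u,v)+\boldsymbol\alpha(v,u)\big)\in\mathcal P_d .$$
So no inequality is violated by two of these points, and $F(d,\varepsilon)\ge|\mathcal U|$. ∎

We turn to algorithms. We use the Exponential Time Hypothesis (ETH) in the equivalent form given by Impagliazzo et al. [13]: satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $2^{o(n)}$.

We also use the PCP theorem of Dinur [8], combined with the degree reduction of Papadimitriou and Yannakakis [18]. For some constants $\gamma,D,b$, a polynomial time map sends a 3-CNF formula with $n$ clauses to one with at most $n\log^bn$ clauses and at most $D$ occurrences of each variable. Satisfiability is preserved. If the original is unsatisfiable, every assignment violates more than a fraction $\gamma$ of the new clauses.

**Theorem 6.2.**

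1. *Deciding whether a rational Toeplitz matrix is a TDM is NP-complete.*
2. *Assume ETH. There are absolute constants $\varepsilon_0>0$ and $C'$ with the following property. Let $\varepsilon(d)\in[0,\varepsilon_0]$ be rational and computable in time $d^{O(1)}$, with $\varepsilon(d+1)\ge\varepsilon(d)/2$. Then no algorithm solves the $\varepsilon(d)$-realization problem in time $2^{\Lambda/\log^{C'}\Lambda}$ times a polynomial in the input length, where $\Lambda=\Lambda(d,\varepsilon(d))$.*

*Proof.* Membership in NP follows from Carathéodory's theorem, as noted in [20]. Given a 3-CNF formula with $n$ clauses, let $\varphi$ be its image under the map above, with $m$ clauses. If $(d,\varepsilon)$ accommodates $m$, then $\boldsymbol\alpha(0,0)$ lies in $\mathcal P_d$ when the original is satisfiable, and is farther than $\varepsilon$ from $\mathcal P_d$ otherwise. Proposition 5.1 with $\varepsilon=0$ now proves part 1.

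For part 2, take $\varepsilon_0$ and $C$ from Theorem 5.1. Let $d$ be the least dimension with $\Lambda/\log^C\Lambda\ge m$. It exists because $\log^2d=O(\Lambda)$. Since $\Lambda$ grows by at most a constant factor from one dimension to the next, $\Lambda=O(n\log^{b+C}n)$. Finding $d$ and computing $\boldsymbol\alpha(0,0)$ take time $d^{O(1)}=2^{O(\sqrt\Lambda)}=2^{o(n)}$. With $C'=b+C+1$, the supposed algorithm also takes time $2^{o(n)}$, contrary to ETH. ∎

**Remark 6.1.** The margin $\varepsilon/4$ in Theorem 2.1 allows the constants $h(\mathbf c')$ to be rounded up. So for $1/d\le\varepsilon\le1$ the $\varepsilon$-realization problem has Boolean circuits of size $2^{O(\Lambda\log\Lambda)}$ times a polynomial in the input length. If ETH holds for circuits, the proof above gives the lower bound of part 2 for circuits as well. In that model the two bounds agree up to a power of $\log\Lambda$ in the exponent.

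Finally we allow auxiliary variables. An *LP formulation of size $s$* of a polytope is a polyhedron, defined by $s$ inequalities and any number of equations, that maps affinely onto it.

**Theorem 6.3.** *For an absolute constant $C$ and all large $d$, every LP formulation of $\mathcal P_d$ has size at least $2^{d/\log^Cd}$.*

*Proof.* Göös et al. [12] give graphs of bounded degree on $n$ vertices for which every LP formulation of the independent set polytope has size $2^{\Omega(n/\log n)}$. Take such a graph. Let $\varphi$ have the clause $\bar x_i\vee\bar x_j\vee\bar x_j$ for each edge, and the clauses $\bar x_i\vee y_i\vee y_i$ and $\bar y_i\vee\bar y_i\vee\bar y_i$ for each vertex. For a vertex set $A$, let $u_A$ negate $\bar x_i$ in the clause $\bar x_i\vee y_i\vee y_i$ for every $i\in A$. Then $\varphi^{u_A}$ is satisfiable exactly when $A$ is independent.

Use the construction of Proposition 5.1, with $n=d/\log^{O(1)}d$. Let $\mathcal Z$ be the set of targets $\mathbf q$ that satisfy $\boldsymbol\alpha(\mathbf q)\in\mathcal P_d$ and lie in the affine hull of the $\mathbf q(u_A,0)$ with $A$ independent. A formulation of $\mathcal P_d$ of size $s$ gives one of $\mathcal Z$ of size $s+d^{O(1)}$.

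By Proposition 3.1 with $\varepsilon=0$, each $\mathbf q\in\mathcal Z$ is the pair law of a field. It also obeys every affine equation common to these $\mathbf q(u_A,0)$. So the proof of (A3) in Proposition 5.1 applies with $\delta=0$, except for the identification of $\tilde w_1+\tilde w_2$. After translation, the tables satisfy all equations and $\tilde w_3+\tilde w_4=0$.

By (3), the mean of $(-1)^{\tilde w_1(z)+\tilde w_2(z)+\nu(z)}$ at each cell $z$ is a fixed linear function of $\mathbf q$. It equals 1 outside the $n$ slots that can be negated. So almost surely $\tilde w_1+\tilde w_2=\nu+u_A$ for a random set $A$, which is independent by Lemma 4.1. The map $\mathbf q\mapsto(\Pr(i\in A))_i$ is affine, and it sends $\mathbf q(u_A,0)$ to the indicator vector of $A$. It therefore maps $\mathcal Z$ onto the independent set polytope. ∎

## 7 Conclusion and Discussion

The reflection symmetry used in [20] reduces the LP for Toeplitz matrices to about $2^{d-1}$ variables. By Theorem 6.3, no exact reformulation improves this exponent by more than a power of $\log d$. Stationarity does shorten the description once a tolerance well above $d^{-1/2}$ is allowed, and Theorem 6.1 measures the gain.

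The closest earlier result on TDMs is the NP-completeness theorem of Janßen et al. [14], which concerns unrestricted matrices and exact membership. The form of our bound resembles that for free games of size $N$, where Aaronson et al. [1] give an algorithm with exponent $\varepsilon^{-2}\log^2N$ and a lower bound under ETH with exponent about $\varepsilon^{-1}\log^2N$. Here both bounds have the factor $\varepsilon^{-2}$. This comes from identity (3) and Step 3 of Proposition 5.2, which read a table at a cost of the square root of the number of its addresses.

Several questions remain. Theorem 2.1 gives a short list of inequalities, but no fast way to compute their right-hand sides. The constant $\varepsilon_0$ produced by our proofs is very small. Our hard instances are periodic, so it would be of interest to know how the answer changes when the coefficients must decay at a prescribed rate.
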